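\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\scp}[2]{\langle{#1},{#2}\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\mmse}{mmse}

\title{Unrolling Convex Variational Models:\\ Sharp Thresholds for Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

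\begin{document}
\maketitle

\begin{abstract}
We study which estimators can be learned by unrolling $N$ steps of gradient descent with constant stepsize $\omega$ on a convex variational model. Brauer, Breustedt, de Wolff and Lorenz answered this question for denoising with a quadratic regularizer, and left open the cases of fields of experts regularizers and of general linear inverse problems. We treat both at once, with convex experts and for arbitrary square integrable data. For a forward operator $A$ and $0<\omega\norm{A}^2<2$, the unrolled estimators are dense among all square integrable functions of the backprojected data if and only if either $N\geq4$ is even, or $N\geq3$ is odd and $\omega\lambda_{\min}(A^\top A)<1$. In the remaining cases density fails even if all differentiable convex regularizers are admitted. For denoising in dimension $n\geq2$ with $\omega<1$, exactly $n+1$ filters are needed for three steps and exactly $n$ filters for four or more. Hence three unrolled steps reach the Bayes risk, whereas the best risk of bilevel learning with convex regularizers can be larger by a factor that is exponential in $n$.
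\end{abstract}

\section{Introduction}
\label{sec:introduction}

Variational methods reconstruct a signal $y\in\R^n$ from an observation $x\in\R^m$ as
\begin{equation}\label{eq:lower}
  \hat y\in\argmin_{z}\ \tfrac12\norm{Az-x}^2+\cR(z),
\end{equation}
where $A$ is a known forward operator and $\cR$ is a regularizer. When pairs $(x,y)$ are available, $\cR$ can be chosen to minimize the expected reconstruction error. This is a bilevel problem with \eqref{eq:lower} at its lower level. A standard parameterization is the \emph{field of experts} \cite{roth2009}
\begin{equation}\label{eq:foe}
  \cR(z)=\sum_{i=1}^k\varphi_i(\scp{r_i}{z})
\end{equation}
with filters $r_i\in\R^n$ and scalar functions $\varphi_i$, the experts. In this paper the experts are convex, so that \eqref{eq:lower} is a convex problem.

\subsection{Algorithm unrolling}

In unrolling, the minimizer in \eqref{eq:lower} is replaced by the $N$-th iterate of an optimization method, and the regularizer is trained for this iterate \cite{gregor2010,monga2021}. The class of estimators then depends on the algorithm, and it need not resemble the class of exact minimizers.

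\subsubsection{Quadratic regularizers}

Our starting point is the work of Brauer, Breustedt, de Wolff and Lorenz \cite{brauer2022}, who take $A=I$, $\varphi_i(t)=t^2/2$ and gradient descent started at zero with stepsize $\omega$. By their Theorem~3.2, the unrolled estimators are the symmetric matrices which have
\[
  \rho_{N,\omega}:=1-(1-\omega)^N
\]
as an eigenvalue of multiplicity at least $n-k$ and obey a one-sided spectral bound. The bound is an upper one for even $N$ and a lower one for odd $N$. From this they obtain the best risks for two data models. In their outlook they name general forward operators and fields of experts as extensions which require other techniques.

For bilevel learning with general $A$, Alberti et al.\ \cite{alberti2021} show that the best Tikhonov regularizer yields the best affine estimator when the discrepancy is weighted according to the noise. Banert et al.\ \cite{banert2025} show that a gap can appear without this weight. All estimators in these works are affine.

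\subsubsection{Nonquadratic regularizers}

Goujon et al.\ \cite{goujon2023} train convex fields of experts by unrolling a few gradient steps, and they determine which activation functions approximate the gradients of such regularizers. Networks that approximate gradients of general convex functions are studied in \cite{chaudhari2024}. These results describe $\nabla\cR$ and not the unrolled map. Atchad\'e, Liu and Zhu \cite{atchade2025} give statistical rates for estimating the solution map of a convex model by unrolled networks whose depth grows with the sample size. Karan et al.\ \cite{karan2024} prove that unrolled message passing with learned denoisers matches Bayes AMP for product priors. Under Gaussian noise the Bayes denoiser is the solution map of a variational model, but the regularizer is in general not convex \cite{gribonval2011}. We know of no earlier work that determines when a fixed number of gradient steps on one convex objective can approximate all estimators.

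\subsubsection{Origin of the tools}

Our proofs adapt several known ideas. Networks with shared weights can imitate networks with independent layers if the state is enlarged \cite{bai2019}. Here the state cannot be enlarged and convexity has to be kept, and we use a periodic orbit of gradient descent instead. Gradient fields can match an arbitrary vector field outside a set of small measure \cite{alberti1991}, and we need an elementary approximate form of this fact. Labelling the cells of a grid by sums of monotone staircase functions goes back to Kolmogorov \cite{kolmogorov1957}. Finally, our obstruction for odd $N$ starts from the cyclic monotonicity argument behind the period-two theorems for symmetric networks \cite{goles1980,poljak1986}.

\subsection{Contribution}

We keep the algorithm of \cite{brauer2022}: gradient descent from zero, with one stepsize and one regularizer for all steps. We admit any forward operator, any convex experts with Lipschitz derivatives and any square integrable data.
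\begin{itemize}
\item We determine all pairs $(N,\omega)$ with $0<\omega\norm{A}^2<2$ for which unrolling is a universal approximator (Theorem~\ref{thm:main}). For denoising these are the even $N\geq4$ with $\omega<2$ and the odd $N\geq3$ with $\omega<1$.
\item For $\omega\norm{A}^2<1$ and $N\geq3$, at most $n+1$ filters are needed, whatever the accuracy. For denoising we find the exact number (Theorem~\ref{thm:filters}).
\item We derive the best risks, for denoising also with fewer than $n$ filters (Theorem~\ref{thm:risk}). In one of the data models of \cite{brauer2022}, three steps can give a risk that is exponentially small in $n$, while the risk of every convex bilevel estimator stays bounded away from zero (Proposition~\ref{prop:gaps}).
\end{itemize}

\subsection{Organization}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:expressivity} contains the expressivity theorems, and Section~\ref{sec:risks} turns them into statements on risks. We discuss the scope of the results in Section~\ref{sec:discussion} and close with Section~\ref{sec:conclusion}. The longer proofs are in Appendix~\ref{app:proofs}.

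\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and the spectral norm, $\preccurlyeq$ for the order of symmetric matrices and $\1$ for the vector of ones. A tuple $g=(g_1,\dots,g_k)$ of scalar functions acts componentwise on $\R^k$. We call $g$ an \emph{activation} if every $g_i$ is nondecreasing and Lipschitz. The letter $\nu$ denotes a Borel probability measure on $\R^n$ with finite second moment, and $L^2(\nu)$ consists of $\R^n$-valued maps.

A \emph{grid} is a family of boxes $Q_\alpha=I_{\alpha_1}\times\dots\times I_{\alpha_k}$, $\alpha\in\{1,\dots,d\}^k$, formed from disjoint compact intervals $I_1<\dots<I_d$. Every probability measure on $\R^k$ gives mass arbitrarily close to one to a grid with arbitrarily small boxes. Indeed, one can divide a long interval finely at points which are not atoms of any marginal, and then shrink the pieces slightly.

\section{Model}
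\label{sec:model}

\subsection{The data model}

The data is any random pair $(x,y)\in\R^m\times\R^n$ with finite second moments. The matrix $A\in\R^{m\times n}$ is fixed and nonzero, and \emph{denoising} means $A=I$. We do not assume that the noise is additive, white or independent of the signal.

\subsection{Lower-level problem}

With
\[
  v:=\omega A^\top x,\qquad B:=I-\omega A^\top A,
\]
gradient descent for \eqref{eq:lower} reads
\begin{equation}\label{eq:gd}
  z^0=0,\qquad z^{j+1}=v+Bz^j-\omega\nabla\cR(z^j).
\end{equation}
The unrolled estimator $T(x)=z^N$ is therefore a function $F(v)$, and we identify $T$ with $F$. We consider the following classes.
\begin{itemize}
\item $\cF_{N,k,\omega}$ contains the estimators obtained from \eqref{eq:foe} with $k$ filters and convex experts with Lipschitz derivatives. We put $\cF_{N,\omega}=\bigcup_k\cF_{N,k,\omega}$.
\item $\cC_{N,\omega}\supset\cF_{N,\omega}$ contains the estimators obtained from all differentiable convex $\cR:\R^n\to\R$.
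\end{itemize}
If $R\in\R^{k\times n}$ has rows $r_i$, then $\omega\nabla\cR(z)=R^\top g(Rz)$ with $g_i=\omega\varphi_i'$. So $\cF_{N,k,\omega}$ is parameterized by a matrix $R$ and an arbitrary activation $g$. The class in \cite{brauer2022} is the subclass with $g=\omega\,\id$ for $A=I$.

\subsection{Upper level problem}

The risk of an estimator is $\cE(T)=\tfrac12\E\norm{T(x)-y}^2$. Among all functions of $v$ its minimum is
\[
  \cE^*:=\tfrac12\E\norm[\big]{y-\E[y\mid A^\top x]}^2 .
\]
If $A$ has full row rank, this is the Bayes risk, that is, the minimum over all measurable functions of $x$. The same holds for every $A$ if $x=Ay+\varepsilon$ with independent white Gaussian noise, because the posterior then depends on $x$ only through $A^\top x$.

We call a class of maps $F$ \emph{universal} if, for every $\nu$ on the range of $A^\top$, its square integrable members are dense in $L^2(\nu)$.

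\begin{lemma}\label{lem:bayes}
A class is universal if and only if the infimum of $\cE$ over the class equals $\cE^*$ for every distribution of the data.
\end{lemma}
\begin{proof}
Let $\nu$ be the law of $v$ and $f(v)=\E[y\mid v]$. By orthogonality, $\cE(T)=\cE^*+\frac12\norm{F-f}^2_{L^2(\nu)}$. Every $\nu$ on the range of $A^\top$ and every $f\in L^2(\nu)$ arise in this way: take $x=(\omega A^\top)^+v$, with the pseudoinverse, and $y=f(v)$.
\end{proof}

\section{Expressivity}
\label{sec:expressivity}

\subsection{Expressivity of bilevel learning}
\label{sec:bilevel}

We recall two classical restrictions. If $\hat y$ and $\hat y'$ solve \eqref{eq:lower} for $x$ and $x'$, then adding the two minimality inequalities gives $\scp{\hat y-\hat y'}{v-v'}\geq0$. Hence solution maps cannot approximate $f(v)=-v$ even on two points, and they are not universal for any class of regularizers. For denoising with a proper, lower semicontinuous and convex $\cR$, the solution map is moreover nonexpansive \cite{moreau1965}.

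\subsection{Expressivity of unrolling}

Our main result covers all stepsizes for which gradient descent is stable without a regularizer. For denoising this is the range $0<\omega<2$ of the risk theorems in \cite{brauer2022}.

\begin{theorem}\label{thm:main}
Let $N\geq1$ and $0<\omega\norm{A}^2<2$. The following statements are equivalent.
\begin{enumerate}
\item $\cF_{N,\omega}$ is universal.
\item $\cC_{N,\omega}$ is universal.
\item Either $N\geq4$ is even, or $N\geq3$ is odd and $\omega\lambda_{\min}(A^\top A)<1$.
\end{enumerate}
\end{theorem}

The proof needs some preparation. We first show that a single convex regularizer can act differently in different steps. We say that $R\in\R^{k\times n}$ is \emph{adapted} to $e\in\R^n$ if
\[
  e=R^\top s\quad\text{for some $s\in\R^k$ with}\quad s_i\scp{r_i}{e}>0\quad\text{for all }i .
\]

\begin{lemma}\label{lem:untie}
Let $N\geq2$, let $e$ be an eigenvector of $B$ with eigenvalue $\beta$, and let $R$ be adapted to $e$. For activations $g^0,\dots,g^{N-1}$ define
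\begin{equation}\label{eq:untied}
  w^0=0,\qquad w^{j+1}=v+Bw^j-R^\top g^j(Rw^j).
\end{equation}
Assume that
\begin{enumerate}
\item[(a)] $\beta>0$, or
\item[(b)] $\beta>-1$, $N$ is even and $g^j$ depends only on the parity of $j$.
\end{enumerate}
Then, for every $\nu$, the map $v\mapsto w^N$ is a limit in $L^2(\nu)$ of members of $\cF_{N,k,\omega}$ with the same matrix $R$.
\end{lemma}
\begin{proof}
We construct numbers $t_0,\dots,t_N$ with $t_0=t_N=0$ and put $a_j=\beta t_j-t_{j+1}$. Note that $\beta\leq1$.

In case (a) let $J=\{0,\dots,N-1\}$, fix $0<\kappa<\beta$ and set $t_j=1-\kappa^j$ for $j\in J$. Then $a_j=\beta-1-(\beta-\kappa)\kappa^j<0$ for $j\leq N-2$, and $a_{N-1}=\beta t_{N-1}>0$. In case (b) let $J=\{0,1\}$ and $t_j=j\bmod2$ for all $j$. Then $a_0=-1$ and $a_1=\beta$. In both cases $t_j$ and $a_j$ are strictly increasing in $j\in J$.

Write $b_i=\scp{r_i}{e}$. For $L,\eta>0$ define
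\[
  g_{L,i}(Lt_jb_i+t)=La_js_i+g^j_i(t)\qquad\text{for }\abs{t}\leq\eta L,\ j\in J .
\]
Since $s_ib_i>0$, the centers $Lt_jb_i$ and the levels $La_js_i$ are strictly ordered in the same way, with gaps proportional to $L$. On the $j$-th interval the values differ from $La_js_i$ by at most $C(1+\eta L)$. Here and below, $C$ denotes constants which do not depend on $L$ or $v$. We can therefore fix $\eta$ so small that, for all large $L$, the intervals are disjoint and $g_{L,i}$ is nondecreasing on their union. Extend $g_{L,i}$ affinely across the gaps and by constants on the two remaining rays. This gives an activation $g_L$ bounded by $CL$. Let $z^j$ be the iterates \eqref{eq:gd} for $R$ and $g_L$.

We have $\norm{w^j}\leq C(1+\norm{v})$. So there is $\eta'>0$ such that $1+\norm{v}\leq\eta'L$ implies $\abs{\scp{r_i}{w^j}}\leq\eta L$ for all $i,j$. For such $v$ we claim that $z^j=Lt_je+w^j$. This holds for $j=0$, and the induction step is
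\[
  z^{j+1}=v+L\beta t_je+Bw^j-La_jR^\top s-R^\top g^j(Rw^j)=Lt_{j+1}e+w^{j+1}.
\]
In particular $z^N=w^N$. For all other $v$, the bound on $g_L$ gives $\norm{z^N}\leq C(\norm{v}+L)\leq C(1+\norm{v})$. Dominated convergence as $L\to\infty$ finishes the proof.
\end{proof}

The proof uses an orbit $Lt_je$ which returns to zero after $N$ steps. For odd $N$ and $B\preccurlyeq0$ such a return is obstructed. In this case the function $\Phi(z)=\omega\cR(z)-\frac12\scp{z}{Bz}$ is convex, and \eqref{eq:gd} becomes $z^{j+1}=v-\nabla\Phi(z^j)$. Let
\[
  D_\Phi(p,q)=\Phi(p)-\Phi(q)-\scp{\nabla\Phi(q)}{p-q}\geq0
\]
be its Bregman distance.

\begin{lemma}\label{lem:cycle}
For $N\geq3$ and $\pi(j)=(j+2)\bmod N$ we have
\[
  \sum_{j=0}^{N-1}D_\Phi(z^{\pi(j)},z^j)=\scp{z^N}{z^1-z^{N-1}} .
\]
\end{lemma}
\begin{proof}
Insert $\nabla\Phi(z^j)=v-z^{j+1}$. As $\pi$ permutes $\{0,\dots,N-1\}$, the values of $\Phi$ and the terms with $v$ cancel. What remains is
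\[
  \sum_{j=0}^{N-1}\scp{z^{j+1}}{z^{\pi(j)}-z^j}
  =\sum_{j=1}^{N-2}\scp{z^j}{z^{j+1}}+\scp{z^{N-1}}{z^0}+\scp{z^N}{z^1}-\sum_{j=0}^{N-1}\scp{z^j}{z^{j+1}},
\]
and $z^0=0$ gives the claim.
\end{proof}

\begin{proposition}\label{prop:odd}
Let $N\geq3$ be odd.
\begin{enumerate}
\item If $\omega\lambda_{\min}(A^\top A)\geq1$, then $\cC_{N,\omega}$ is not universal.
\item If $A=I$ and $\omega>1$, then every $T\in\cC_{N,\omega}$ satisfies
\[
  \norm{T(x)}\geq\gamma_{N,\omega}\norm{x-\nabla\cR(0)}\quad\text{for all }x,
  \qquad \gamma_{N,\omega}:=\omega(\omega-1)\sqrt{\tfrac{2}{N-1}} .
\]
\end{enumerate}
\end{proposition}
See Appendix~\ref{app:proofs} for the proof. The second part is a nonlinear counterpart of the lower spectral bound for odd $N$ in \cite[Theorem~3.2]{brauer2022}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (1) implies (2). To see that (2) implies (3), put $b=-\omega\nabla\cR(0)$. For $N=1$ we have $F(v)=v+b$. For $N=2$ we have $F(v)=v+B(v+b)-\omega\nabla\cR(v+b)$, and monotonicity of $\nabla\cR$ gives
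\begin{equation}\label{eq:two}
  \scp{F(v)-F(v')}{v-v'}\leq\scp{(I+B)(v-v')}{v-v'}\leq2\norm{v-v'}^2 .
\end{equation}
In neither case can $f(v)=3v$ be approximated on two points. The other pairs $(N,\omega)$ which violate (3) are covered by Proposition~\ref{prop:odd}.

Now assume (3). Let $e$ be an eigenvector of $B$ for its largest eigenvalue $\beta=1-\omega\lambda_{\min}(A^\top A)$. Call $r\in\R^n$ \emph{admissible} if $\scp{r}{e}\neq0$. We prove (1) in three steps.

\emph{Step 1: Available layers.} Let $\cG$ be the convex cone of finite sums $w\mapsto\sum_ir_ig_i(\scp{r_i}{w})$ with admissible $r_i$ and nondecreasing Lipschitz $g_i$. Every positive definite matrix $S$ belongs to $\cG$. Indeed, $S=\sum_i(S^{1/2}u_i)(S^{1/2}u_i)^\top$ for every orthonormal basis $(u_i)$, and we can choose a basis with no vector orthogonal to $S^{1/2}e$.

Any two members of $\cG$ can be written as $R^\top g^0(R\,\cdot)$ and $R^\top g^1(R\,\cdot)$ with a common $R$ that is adapted to $e$. For this, list the filters of both and put $s_i=\tau\scp{r_i}{e}$. Then append the filter $r_0=e-\sum_is_ir_i$ with $s_0=1$. For small $\tau>0$ we have $\scp{r_0}{e}>0$. Unused filters get the zero activation.

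\emph{Step 2: A dense set.} Fix an orthonormal basis $(u_i)$ of admissible vectors. Let $\Pi_M$ be the projection onto the cube $\{w:\abs{\scp{u_i}{w}}\leq M\text{ for all }i\}$. It clips each coordinate, so $\Pi_M(K\,\cdot)\in\cG$ for all $K>0$. We claim that the maps $\Pi_M\circ H$ are dense in $L^2(\nu)$, where $M>0$ and
\[
  H(w)=\sum_ir_ih_i(\scp{r_i}{w})
\]
is a finite sum with admissible $r_i$ and bounded Lipschitz $h_i$, not necessarily monotone.

It is enough to approximate a continuous, compactly supported $f$. Let $\norm{f}\leq M$ everywhere and $\delta>0$. Take a grid of mass at least $1-\delta$ and vectors $f_\alpha$ with $\norm{f-f_\alpha}\leq\delta$ on $Q_\alpha$. Since the boxes are disjoint and compact, there is a smooth function, periodic with a large period, which equals $\scp{f_\alpha}{\cdot}$ near each $Q_\alpha$. Its Fourier series converges in $C^1$. Hence there is a finite sum $p(w)=\sum_ic_i\cos(\scp{r_i}{w}+d_i)$ with $\norm{\nabla p-f_\alpha}<\delta$ on each $Q_\alpha$. A small perturbation makes the $r_i$ admissible and preserves these inequalities. For $H=\nabla p$, the error $\norm{\Pi_M\circ H-f}$ is at most $2\delta$ on the grid and at most $(\sqrt n+1)M$ elsewhere. This proves the claim.

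\emph{Step 3: The construction.} Fix $M$ and $H$, and write $N=2d-1$ or $N=2d$ with $d\geq2$. For $K>0$ put
\[
  G^0(w)=(I+B)w+\Pi_M(Kw),\qquad G^1(w)=(I+B)w-K^{1-d}H(w).
\]
The matrix $I+B$ is positive definite because $\omega\norm{A}^2<2$, so $G^0\in\cG$. If $\ell$ is a Lipschitz constant for all $h_i$, then
\[
  G^1(w)=\Big(I+B-K^{1-d}\ell\sum_ir_ir_i^\top\Big)w+K^{1-d}\sum_ir_i\,(\ell\,\id-h_i)(\scp{r_i}{w}),
\]
so $G^1\in\cG$ for large $K$. Use $G^0$ for even $j$ and $G^1$ for odd $j$ in \eqref{eq:untied}. This gives
\begin{align*}
  w^{2l+1}&=v-w^{2l}-\Pi_M(Kw^{2l}),\\
  w^{2l+2}&=w^{2l}+\Pi_M(Kw^{2l})+K^{1-d}H(w^{2l+1}).
\end{align*}
We show that $K^{d-l}w^{2l}\to H(v)$ as $K\to\infty$, uniformly in $v$, for $1\leq l\leq d-1$. For $l=1$ this is an identity, since $w^1=v$. If it holds for some $l\leq d-2$, then $Kw^{2l}\to0$ uniformly, as $H$ is bounded. So the clipping is inactive for large $K$, and
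\[
  K^{d-l-1}w^{2l+2}=(1+K^{-1})K^{d-l}w^{2l}+K^{-l}H(w^{2l+1})\to H(v).
\]
The case $l=d-1$ says that $Kw^{2d-2}\to H(v)$. Therefore
\[
  w^{2d-1}\to v-\Pi_M(H(v)),\qquad w^{2d}\to\Pi_M(H(v))
\]
uniformly. By Step 2, each of these two families of limits is dense in $L^2(\nu)$. By Step 1 we may apply Lemma~\ref{lem:untie}, in case (a) for odd $N$ and in case (b) for even $N$. It shows that $v\mapsto w^N$ lies in the closure of $\cF_{N,\omega}$.
\end{proof}

We record three consequences.
\begin{itemize}
\item In denoising, the effect of parity found in \cite{brauer2022} disappears for $\omega<1$ and $N\geq3$ once the experts are learned. For $1\leq\omega<2$ it remains: the depths $4,6,8,\dots$ are universal and no odd depth is.
\item If $A$ has a nontrivial kernel, then every depth $N\geq3$ is universal in the whole range of stepsizes.
\item Passing from fields of experts to a richer family of differentiable convex regularizers adds no universal pair $(N,\omega)$.
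\end{itemize}

\subsection{The number of filters}

In the proof above, $k$ grows with the accuracy. For smaller stepsizes this is unnecessary.

\begin{theorem}\label{thm:filters}
Let $N\geq3$ and $0<\omega\norm{A}^2<1$.
\begin{enumerate}
\item If $A^\top A$ is not a multiple of $I$, then $\cF_{N,k,\omega}$ is universal for all $k\geq n$.
\item If $A^\top A$ is a multiple of $I$, then $\cF_{N,k,\omega}$ is universal if and only if
\[
  k\geq\begin{cases}n+1,&\text{if $N=3$ and $n\geq2$},\\ n,&\text{otherwise}.\end{cases}
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:proofs}. It uses one step to encode the grid cell that contains the input, and a later step to read off the desired value. For $k>n$ the matrix $R$ in the proof does not depend on the data or on the accuracy, so that only the experts have to be learned.

\section{Best risks}
\label{sec:risks}

\subsection{General data}

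\begin{theorem}\label{thm:risk}
Let $(x,y)$ have finite second moments.
\begin{enumerate}
\item For each universal class in Theorems~\ref{thm:main} and~\ref{thm:filters}, the infimum of the risk is $\cE^*$.
\item Let $A=I$, $0<\omega<1$, $N\geq4$ and $1\leq k\leq n$. Then
\[
  \inf_{T\in\cF_{N,k,\omega}}\cE(T)=\inf_P\Big\{\tfrac12\E\norm[\big]{Py-\E[Py\mid Px]}^2+\tfrac12\E\norm{(I-P)(\rho_{N,\omega}x-y)}^2\Big\},
\]
where $P$ ranges over the orthogonal projections of rank $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first part is Lemma~\ref{lem:bayes}. For the second, any $k$ filters lie in the range of some such $P$, and \eqref{eq:gd} then splits into two independent iterations. On the kernel of $P$ the regularizer has no effect, so $(I-P)T(x)=\rho_{N,\omega}(I-P)x$. On the range of $P$ we obtain the denoising iteration in dimension $k$, with input $Px$ and $k$ arbitrary filters and experts. This class is universal by Theorem~\ref{thm:filters}. Apply Lemma~\ref{lem:bayes} to $(Px,Py)$ and add the two orthogonal contributions.
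\end{proof}

\subsection{Random constant vectors}

For a direct comparison we take the first data model of \cite{brauer2022}. Here $A=I$, $y=\lambda\1$ with a random $\lambda$ of mean $\mu$ and variance $\theta^2$, and $x=y+\varepsilon$ with independent Gaussian noise of mean zero and covariance $\sigma^2I$. With an independent standard normal variable $Z$, put
\[
  \mmse(t)=\E\big(\lambda-\E[\lambda\mid\sqrt t\lambda+\sigma Z]\big)^2 .
\]

\begin{corollary}\label{cor:const}
Let $0<\omega<1$ and $N\geq4$. For $k\geq n$ the infimum of the risk over $\cF_{N,k,\omega}$ is $\frac n2\mmse(n)$. For $1\leq k<n$ it is
\[
  \inf_{0\leq t\leq n}\Big\{\tfrac t2\mmse(t)+\tfrac{\mu^2+\theta^2}{2}(n-t)(1-\rho_{N,\omega})^2\Big\}+\tfrac{\sigma^2}{2}(n-k)\rho_{N,\omega}^2 .
\]
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:risk} and put $t=\norm{P\1}^2$. For $P=I$ we have $t=n$, and for $1\leq k<n$ every $t\in[0,n]$ occurs. If $t>0$, the component of $Px$ along $P\1$ has the form $\sqrt t\lambda+\sigma Z$, and the other components are independent noise. So the first term is $\frac t2\mmse(t)$, which is also true for $t=0$. The second term follows from $\rho_{N,\omega}x-y=(\rho_{N,\omega}-1)\lambda\1+\rho_{N,\omega}\varepsilon$.
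\end{proof}

The value at $t=0$ is the best risk for quadratic experts and even $N$ from \cite[Theorem~4.7]{brauer2022}. At $t=n$ its bias term $\frac{\mu^2+\theta^2}{2}n(1-\rho_{N,\omega})^2$ is replaced by $\frac n2\mmse(n)\leq\sigma^2/2$, with the same number of filters.

The next result shows that this data model already separates universal from nonuniversal classes by a wide margin.

\begin{proposition}\label{prop:gaps}
Let $\theta>0$, and let $\lambda=\pm\theta$ with equal probabilities.
\begin{enumerate}
\item The infimum of the risk over a universal class is at most $n\theta^2\exp(-n\theta^2/(2\sigma^2))$.
\item Let $T$ be the solution map of \eqref{eq:lower} for a proper, lower semicontinuous and convex $\cR$, or let $T\in\cC_{2,\omega}$ for some $\omega>0$. Then
\[
  \cE(T)\geq\frac{\sigma^2}{2\sqrt{2\pi}}\int_0^{\sqrt n\theta/\sigma}t^2e^{-t^2/2}\,dt ,
\]
and the right-hand side tends to $\sigma^2/4$ as $n\to\infty$.
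\item If $N\geq3$ is odd, $\omega>1$ and $\theta<\gamma_{N,\omega}\sigma$, then $\cE(T)\geq\frac n2(\gamma_{N,\omega}\sigma-\theta)^2$ for all $T\in\cC_{N,\omega}$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:proofs}. As an example, take $\omega=3/2$ and $\theta=\sigma/2$. The best risk with four steps decays exponentially in $n$. Since $\gamma_{5,3/2}>1/2$, the best risk with five steps grows at least linearly in $n$.

\section{Discussion}
\label{sec:discussion}

One message of \cite{brauer2022} is that the stepsize matters more than the depth. For convex fields of experts this takes an exact form. If the stepsize is learned, then three steps and $n+1$ filters give the infimum $\cE^*$ for all data, and no larger depth improves on it. Two steps do not suffice, by Proposition~\ref{prop:gaps}. If $A$ has full row rank, the unweighted discrepancy also costs nothing, whatever the noise. This differs from quadratic bilevel learning \cite{banert2025}.

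As in \cite{brauer2022}, we do not tie the stepsize to the curvature of the regularizer. This freedom is necessary for universality at a fixed depth. If $\omega(\norm{A}^2+\operatorname{Lip}(\nabla\cR))\leq2$, then each step is nonexpansive in $z$, so $F$ is $N$-Lipschitz. Our regularizers have steep gradients, and the iterates travel far from the data before they return in step $N$. The results therefore do not apply to schemes which enforce convergence, such as \cite{goujon2023}. They do show that, without such a constraint, convexity of the learned regularizer gives the unrolled estimator none of the monotonicity or stability of an exact minimizer.

All our best risks are infima of the true risk. We do not claim that they are attained, or that gradient based training approaches them.

\section{Conclusion and outlook}
\label{sec:conclusion}

For every linear forward operator and every stepsize with $0<\omega\norm{A}^2<2$, we found the depths at which unrolled gradient descent on a convex variational model is universal. For denoising with $\omega<1$ we also found the least number of filters. We have not determined this number when $\omega\norm{A}^2\geq1$, nor whether depth can compensate for $k<n$ when $A^\top A$ is not a multiple of the identity. It would also be useful to describe the closure of the unrolled estimators under a stepsize condition which guarantees convergence.

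\appendix

\section{Further proofs}
\label{app:proofs}

We use the following fact \cite[Theorems~10.8 and~25.7]{rockafellar1970}. Suppose that differentiable convex functions on an open convex set $U\subset\R^n$ converge on a dense subset of $U$ to a function that is differentiable and convex on $U$. Then the functions and their gradients converge uniformly on compact subsets of $U$.

\begin{proof}[Proof of Proposition~\ref{prop:odd}]
We begin with part (2). Here $D_\Phi(p,q)\geq\frac{\omega-1}{2}\norm{p-q}^2$. In Lemma~\ref{lem:cycle}, the terms $j=1,3,\dots,N-2$ belong to the path $z^1,z^3,\dots,z^{N-2},0$, which has $(N-1)/2$ edges. The term $j=N-1$ is $D_\Phi(z^1,z^{N-1})$. With $\Delta=\norm{z^1-z^{N-1}}$, the Cauchy--Schwarz inequality gives
\[
  \norm{z^N}\Delta\geq\tfrac{\omega-1}{2}\Big(\Delta^2+\tfrac{2}{N-1}\norm{z^1}^2\Big)\geq(\omega-1)\sqrt{\tfrac2{N-1}}\,\norm{z^1}\Delta .
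\]
If $\Delta=0$, the first inequality forces $z^1=0$. Otherwise we divide by $\Delta$. As $z^1=\omega(x-\nabla\cR(0))$, the claim follows in both cases.

In part (1) the function $\Phi$ need not be strongly convex, and we have to compare different inputs. The matrix $A$ is injective, so $v$ ranges over $\R^n$. Let $U$ be the open unit ball and $V=\{-8,8\}^n$. Let $\nu$ be the average of the uniform distributions on $U$ and on $V$. Define $f=0$ on $U$ and $f(v)=v/2$ on $V$.

Suppose that a sequence of maps $F\in\cC_{N,\omega}$ converges to $f$ in $L^2(\nu)$. Along a subsequence it converges pointwise on $V$ and on a dense set $U'\subset U$. We suppress the index of the sequence, and all limits below refer to it. Put
\[
  b=-\nabla\Phi(0),\qquad h(u)=\Phi(b+u),\qquad u^j=z^j-b .
\]
The vector $b$ does not depend on $v$, but we do not know that it stays bounded. We have $u^1=v$ and $\nabla h(u^j)=v-z^{j+1}$. Write
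\[
  q(v)=u^{N-1},\qquad p(v)=v-F(v)=\nabla h(q(v)),\qquad \zeta(v)=\scp{F(v)}{v-q(v)} .
\]
The convex conjugate $h^*$ is finite at $p(v)$ and has the subgradient $q(v)$ there. By Lemma~\ref{lem:cycle},
\begin{align}
  h(v)+h^*(p(v))-\scp{p(v)}{v}=D_h(v,q(v))&\leq\zeta(v),\label{eq:gap1}\\
  D_h(u^{j+2},u^j)&\leq\zeta(v)\qquad(0\leq j\leq N-3).\label{eq:gap2}
\end{align}
These relations are unchanged if a constant is added to $h$.

\emph{Step 1: $\zeta(v)\to0$ for $v\in U'$.} Normalize $h$ so that $\max_{v\in V}h^*(p(v))=0$, and let $v_0\in V$ attain the maximum. On $V$ we have $p(v)\to v/2$. So the convex hull of $p(V)$ eventually contains the closed ball $W$ of radius $3$ about zero, and then $h^*\leq0$ on $W$. The point $p(v_0)-F(v_0)$ tends to zero and eventually lies in $W$. The subgradient inequality gives
\[
  0\geq h^*(p(v_0)-F(v_0))\geq-\scp{q(v_0)}{F(v_0)} .
\]
Hence $\zeta(v_0)\leq\scp{F(v_0)}{v_0}$, and \eqref{eq:gap1} yields $h(v_0)\leq\norm{v_0}^2=64n$. It follows that $h^*(\xi)\geq\scp{\xi}{v_0}-64n$ for all $\xi$. Thus $-C\leq h^*\leq0$ on $W$, with $C$ depending only on $n$.

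For $v\in U'$ we eventually have $\norm{p(v)}\leq2$. The unit ball about $p(v)$ then lies in $W$, so the subgradient satisfies $\norm{q(v)}\leq C$. Since $F(v)\to0$, we get $\zeta(v)\to0$.

\emph{Step 2: The limit of $h$.} For $v,v'\in U'$, the Fenchel--Young inequality and \eqref{eq:gap1} give
\[
  h(v')\geq\scp{p(v)}{v'}-h^*(p(v))\geq h(v)+\scp{p(v)}{v'-v}-\zeta(v),
\]
where $p(v)\to v$. Exchanging $v$ and $v'$, we find for $\tilde h=h-\frac12\norm{\cdot}^2$ that
\[
  \limsup\abs{\tilde h(v')-\tilde h(v)}\leq\tfrac12\norm{v-v'}^2 .
\]
Any two points of $U'$ are joined by finite chains in $U'$ with an arbitrarily small sum of squared step lengths. Therefore $\tilde h(v')-\tilde h(v)\to0$. After a new choice of the additive constants, $h\to\frac12\norm{\cdot}^2$ on $U'$. By the fact quoted above, $h\to\frac12\norm{\cdot}^2$ and $\nabla h\to\id$ uniformly on compact subsets of $U$.

\emph{Step 3: The contradiction.} Fix $v\in U'$. Suppose that $\xi\to v$ and that $u$ minimizes $h-\scp{\xi}{\cdot}$ over $\R^n$ up to an error tending to zero. Then $u\to v$. Indeed, let $r>0$ be small. By Step 2, this function eventually exceeds its value at $v$ by at least $r^2/4$ on the sphere of radius $r$ about $v$. By convexity it does so outside the sphere as well.

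We apply this observation twice. First, $q(v)$ is an exact minimizer for $\xi=p(v)$, so $q(v)\to v$. Second, let $j\leq N-4$ be odd and assume $u^j\to v$. Then $\xi=\nabla h(u^j)\to v$, and $u^{j+2}$ is a minimizer up to the error $D_h(u^{j+2},u^j)$, which tends to zero by \eqref{eq:gap2}. So $u^{j+2}\to v$. Starting from $u^1=v$ and using that $N$ is odd, we obtain $u^{N-2}\to v$. Consequently
\[
  z^{N-1}=v-\nabla h(u^{N-2})\to0,\qquad b=z^{N-1}-q(v)\to-v .
\]
This holds for every $v\in U'$, although $b$ does not depend on $v$. This is a contradiction.
\end{proof}

For Theorem~\ref{thm:filters} we need another dense set.

\begin{lemma}\label{lem:code}
Let $R\in\R^{k\times n}$ have rank $n$, let $\Gamma\in\R^{k\times k}$ have no zero entry, and let $\ell>0$. The maps
\[
  v\mapsto v+R^\top\psi\big(Rv-\Gamma q(Rv)\big),
\]
where $q$ is a bounded activation and $\psi$ is a tuple of bounded $\ell$-Lipschitz scalar functions, are dense in $L^2(\nu)$.
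\end{lemma}
\begin{proof}
Since $R$ is injective and $R^\top$ is surjective, it suffices to approximate $v+R^\top f(Rv)$ for a continuous, compactly supported $f:\R^k\to\R^k$. Let $M>0$ bound all $\abs{f_i}$, and let $\delta>0$. Take a grid of mass at least $1-\delta$ for the law of $Rv$, such that on each $Q_\alpha$ the function $f$ is within $\delta$ of one of its values $f_\alpha$.

For each coordinate $l$ choose levels $\tau_{l,1}<\dots<\tau_{l,d}$. Let $q_l$ equal $\tau_{l,a}$ on $I_a$, and extend it affinely across the gaps and by constants outside. For $u\in Q_\alpha$, the $i$-th entry of $u-\Gamma q(u)$ lies in
\[
  J_{i,\alpha}:=I_{\alpha_i}-\sum_l\Gamma_{il}\tau_{l,\alpha_l} .
\]
If $\alpha\neq\alpha'$, then $\sum_l\Gamma_{il}(\tau_{l,\alpha_l}-\tau_{l,\alpha'_l})$ is a nonzero linear form in the levels, because no $\Gamma_{il}$ vanishes. The increasing levels form an open cone, so we can choose them such that none of these finitely many forms vanishes. Now multiply all levels by a large number. Then, for each $i$, the intervals $J_{i,\alpha}$ have mutual distances at least $2M/\ell$.

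Let $\psi_i$ equal $(f_\alpha)_i$ on $J_{i,\alpha}$ and extend it as before. It is $\ell$-Lipschitz and bounded by $M$. The approximation error is at most $\norm{R}\delta$ if $Rv$ lies in the grid, and at most $2\sqrt kM\norm{R}$ otherwise. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filters}]
The matrix $B$ is positive definite. For $k\geq n$ let $\tilde B\in\R^{k\times k}$ be $B$ padded with zeros. It is a multiple of the identity only if $k=n$ and $A^\top A$ is a multiple of $I$. The following two cases therefore cover all positive assertions.

\emph{Case 1: $k\geq n$, and $\tilde B$ is not a multiple of the identity or $k=1$.} Let $e$ be an eigenvector of $B$, with eigenvalue $\beta>0$. For $O\in SO(k)$ put
\[
  R=O\begin{bmatrix}B^{1/2}\\0\end{bmatrix},\qquad\text{so that}\qquad R^\top R=B,\quad RR^\top=O\tilde BO^\top .
\]
The entries of $Re$ and $RR^\top$ are real analytic functions of $O$, and none of them vanishes identically. This is clear for $Re$ and for the diagonal. If an off-diagonal entry vanished identically, then $\scp{o}{\tilde Bo'}=0$ for all orthonormal pairs $o,o'$, and $\tilde B$ would be a multiple of the identity. Since $SO(k)$ is connected, we can choose $O$ such that all these entries are nonzero. Then $R$ is adapted to $e$, with $s=Re/\beta$.

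Take $q$ and $\psi$ as in Lemma~\ref{lem:code} with $\Gamma=RR^\top$ and $\ell=1$. In \eqref{eq:untied} use the activations
\[
  g^j=\id\quad(j\leq N-3),\qquad g^{N-2}=\id+q,\qquad g^{N-1}=\id-\psi .
\]
Since $R^\top R=B$, we get
\[
  w^{N-2}=v,\qquad w^{N-1}=v-R^\top q(Rv),\qquad w^N=v+R^\top\psi\big(Rv-\Gamma q(Rv)\big).
\]
Lemmas~\ref{lem:untie}(a) and~\ref{lem:code} give universality.

\emph{Case 2: $B=\beta I$, $k=n$ and $N\geq4$.} Let $\Gamma=\1\1^\top$. By Lemma~\ref{lem:code}, the maps $v+\psi(v-\Gamma q(v))$ with $q,\psi$ as there and $\ell=\beta$ are dense. Fix one of them. For $0<\delta<\beta/n$ put $R=(I-\frac\delta\beta\Gamma)^{1/2}$. Then $B-\beta R^\top R=\delta\Gamma$. Moreover $R$ is symmetric and $R\1$ is a positive multiple of $\1$, so $R$ is adapted to the eigenvector $\1$ of $B$. Use
\[
  g^{N-3}=\beta\,\id+q/\delta,\qquad g^{N-1}=\beta\,\id-\psi,\qquad g^j=\beta\,\id\quad\text{otherwise}.
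\]
A step with the activation $\beta\,\id$ is $w\mapsto v+\delta\Gamma w$. As $\delta\to0$ we have $R\to I$, and since $N-3\geq1$ we find successively
\[
  w^{N-3}\to v,\quad \delta w^{N-2}\to-q(v),\quad w^{N-1}\to v-\Gamma q(v),\quad w^N\to v+\psi(v-\Gamma q(v)).
\]
All four quantities are bounded by $C(1+\norm{v})$ uniformly in $\delta$, so the convergence holds in $L^2(\nu)$. Lemma~\ref{lem:untie}(a), applied for each fixed $\delta$, gives universality.

\emph{Necessity.} Let $B=\beta I$, and assume either $k<n$, or $k=n\geq2$ and $N=3$. For $F\in\cF_{N,k,\omega}$ put
\[
  \tilde F(v):=F(v)-\sum_{j=0}^{N-1}\beta^jv=-R^\top\sum_{j=0}^{N-1}\beta^{N-1-j}g(Rz^j).
\]
We claim that there are unit vectors $d,d'$ such that
\begin{equation}\label{eq:monotone}
  t\mapsto\scp{d}{\tilde F(v+td')}\quad\text{is nondecreasing for every }v .
\end{equation}
If $R$ has a nontrivial kernel, take $d$ in the kernel. Otherwise $N=3$ and $R$ is invertible. Let $d_1,\dots,d_n$ be the basis dual to $r_1,\dots,r_n$. Then
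\[
  \scp{d_1}{\tilde F(v)}=-\beta^2g_1(0)-\beta g_1(\scp{r_1}{z^1})-g_1(\scp{r_1}{z^2}).
\]
Replace $v$ by $v+td_2$. The numbers $\scp{r_i}{z^1}$ with $i\neq2$ do not change, and
\[
  \scp{r_1}{z^2}=c-\scp{r_1}{r_2}\,g_2(c'+t)
\]
with $c,c'$ independent of $t$. So $\scp{d_1}{\tilde F(v+td_2)}$ is monotone in $t$, in a direction which depends only on the sign of $\scp{r_1}{r_2}$. This proves \eqref{eq:monotone} with $d=\pm d_1/\norm{d_1}$ and $d'=d_2/\norm{d_2}$.

Property \eqref{eq:monotone} implies $\int\scp{d}{\tilde F}\,\partial_{d'}\chi\,dv\leq0$ for every nonnegative test function $\chi$. Let $\nu$ be the standard Gaussian measure, and suppose that a sequence of maps $\tilde F$ converges in $L^2(\nu)$ to $f(v)=\exp(-\norm{v}^2)v$. Along a subsequence the unit vectors converge, and the integral inequality passes to the limit. Hence, for some unit vectors $d,d'$, the smooth function $\scp{d}{f}$ is nondecreasing on all lines with direction $d'$. It vanishes at infinity, so it must vanish identically. This is false at $v=d$, and the class is not universal.
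\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gaps}]
Put $e=\1/\sqrt n$ and $a=\sqrt n\theta$, so that $y=\pm ae$.

(1) The estimator $x\mapsto a\operatorname{sign}(\scp{x}{e})e$ has the risk $2a^2\,\mathbb{P}(\sigma Z>a)\leq a^2\exp(-a^2/(2\sigma^2))$. The Bayes risk is not larger, and Lemma~\ref{lem:bayes} applies.

(2) In both cases $\scp{T(x)-T(x')}{x-x'}\leq\norm{x-x'}^2$. For solution maps this follows from Section~\ref{sec:bilevel}. For $N=2$ it follows from the first inequality in \eqref{eq:two}, since $\omega(2-\omega)\leq1$.

Write $\varepsilon=-\xi e+\varepsilon^\perp$ with $\varepsilon^\perp\perp e$. The points $x_\pm=\pm(a-\xi)e+\varepsilon^\perp$ have the conditional laws of $x$ given $y=\pm ae$. Let $\Delta_\pm=\scp{T(x_\pm)}{e}\mp a$ be the errors in direction $e$. If $0<\xi<a$, then $\scp{T(x_+)-T(x_-)}{e}\leq2(a-\xi)$. Hence $\Delta_--\Delta_+\geq2\xi$ and $\Delta_+^2+\Delta_-^2\geq2\xi^2$. It follows that
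\[
  \cE(T)\geq\tfrac14\E(\Delta_+^2+\Delta_-^2)\geq\tfrac12\E[\xi^2;\,0<\xi<a],
\]
which is the stated integral because $\xi$ has the law of $\sigma Z$.

(3) Proposition~\ref{prop:odd} gives $\E\norm{T(x)}^2\geq\gamma_{N,\omega}^2\E\norm{x-\nabla\cR(0)}^2\geq\gamma_{N,\omega}^2n\sigma^2$. Since $\norm{y}=\sqrt n\theta$, the triangle inequality in $L^2$ yields $\sqrt{2\cE(T)}\geq\sqrt n(\gamma_{N,\omega}\sigma-\theta)$.
\end{proof}

\end{document}
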